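# Misspecified Phase Retrieval Reduces to Correctly Specified Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for phase retrieval with an unknown link function have so far been proved one algorithm at a time. We show that the misspecification can instead be removed from the data. A randomized transformation, running in nearly linear time, turns $32n$ Gaussian measurements with an unknown link into $n$ measurements whose joint law is within total variation distance $O(1/n)$ of a correctly specified noisy phase retrieval model with the same signal direction. The noise level of the output is polylogarithmic in $n$, and some such growth is unavoidable. Every algorithm for the correctly specified model at this noise level therefore applies under misspecification, whatever structure it assumes on the signal. We also determine, for every pair of links and up to logarithmic factors, the noise level at which one single index model can simulate the other in high dimensions. The answer is governed by the additive semigroup generated by the Hermite spectrum of the source link.

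## 1 Introduction

We ask whether an unknown link function makes phase retrieval computationally harder. Let $X\sim N(0,I_p)$ and let $\beta^*\in\mathbb R^p$ be a unit vector. Two standard correctly specified models are

$$Y=\tau\,(X^\top\beta^*)^2+\epsilon, \tag{1.1}$$

$$Y=\big|\gamma\, X^\top\beta^*+\sqrt{1-\gamma^2}\,\epsilon\big|, \tag{1.2}$$

where $\epsilon\sim N(0,1)$ and $\tau,\gamma$ measure the signal strength. In misspecified phase retrieval, one only knows that

$$Y=h(X^\top\beta^*,\epsilon),\qquad \rho=\operatorname{Cov}\big[Y,(X^\top\beta^*)^2\big]\neq0, \tag{1.3}$$

for an unknown link $h$ and noise $\epsilon$ independent of $X$. For $s$-sparse signals, Yang et al. (2017) modify the thresholded Wirtinger flow of Cai et al. (2016). They show that under (1.3) it keeps the sample complexity $s^2\log p$ and the rate $\sqrt{s\log p/n}$ known for (1.1).

That result concerns one algorithm and one kind of structure. It leaves the general question open: is there a class of signals for which the correctly specified problem is tractable and the misspecified problem is not?

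We show that there is none, up to polylogarithmic factors in the noise level. We do so by manufacturing correctly specified data from misspecified data, without estimating $\beta^*$ or $h$. Transforming the responses alone cannot achieve this. For example, if $Y$ is binary, then after any randomized relabeling every conditional law of $X$ is a mixture of two fixed laws, which is false under (1.1) and (1.2). Our transformation instead takes random linear combinations of a few covariates and uses their responses to accept or reject each combination.

**Major Contributions.**

- We construct a converter from (1.3) to (1.2) that does not know the link, and a converter to (1.1) that needs one scalar (Theorem 3.1). The single index structure is not needed. A rank-one second moment identity suffices, and $Y$ may otherwise depend on $X$ arbitrarily. Any estimator for (1.1) can thus be made robust as a black box (Corollary 3.1).
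- For any two links $h$ and $g$, we identify $k_0\in\{1,2,\dots,\infty\}$ such that $n$ samples from $g$ can be simulated from polynomially many samples from $h$ at signal strength $n^{-1/(2k_0)}$ and no higher, up to logarithmic factors (Theorem 3.2). The converse holds without computational restrictions.
- For every class of signals, all even links with $\rho\ne0$ have the same polynomial-time phase diagram (Corollary 3.2). This is a statement about all algorithms and uses no complexity conjecture.

**Related Work.** Robustness to the link goes back to Li and Duan (1989) and Li (1992), and was developed in high dimensions by Plan and Vershynin (2016). Specific algorithms for (1.3) are analyzed by Neykov et al. (2016), Yang et al. (2017) and Tan (2017) for sparse signals, and by Liu et al. (2022) for generative priors. Damian et al. (2024) introduce the generative exponent, which is the smallest element of the spectrum defined below. They and Chen et al. (2026) give algorithms and matching lower bounds in restricted models of computation, for dense and sparse signals respectively. See Bruna and Hsu (2025) for a survey.

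Our results compare experiments in the sense of Le Cam (1964), using efficient kernels. Brennan and Bresler (2020) use such kernels to derive hardness of a sparse version of (1.2) from a planted clique assumption. The closest work is that of Lou et al. (2024, 2025). They combine signed kernels with rejection sampling to change the noise distribution, and to pass from symmetric mixtures of linear regressions, which are equivalent to (1.2), to smooth even links. Their kernels act on the response of a known source model. We go in the opposite direction, from an arbitrary unknown source.

Several ingredients are borrowed. Rejection kernels appear in Brennan et al. (2018). Adding covariates while multiplying labels is familiar from learning parities (Blum et al., 2003), and in Gaussian space it corresponds to the Wick product (Janson, 1997). Isolating one degree by a signed average over noise levels is a form of Richardson extrapolation. Realizing a power series by drawing a random degree is standard for Bernoulli factories, which originate with Keane and O'Brien (1994).

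**Notation.** We write $Z=X^\top\beta^*$. The orthonormal Hermite polynomials $H_k$ are defined by $e^{tz-t^2/2}=\sum_kH_k(z)t^k/\sqrt{k!}$. For $f\in L^2(N(0,I_p))$, let $\Pi_kf$ be its projection onto the Hermite polynomials of total degree $k$, and let

$$\widehat f(u)=\mathbb E\big[f(X)\exp(u^\top X-\|u\|^2/2)\big].$$

We use the following standard facts (Janson, 1997). The map $f\mapsto\widehat f$ is injective. It sends $\Pi_kf$ to the homogeneous part of degree $k$ of the entire function $\widehat f$, and it sends $H_k(x^\top\beta^*)$ to $(u^\top\beta^*)^k/\sqrt{k!}$. By hypercontractivity, $\|H_k(Z)\|_q\le(q-1)^{k/2}$ for $q\ge2$.

Throughout, $n\geq2$ and $D=\lceil 8\log_2n\rceil$. Running times count arithmetic operations and draws from elementary distributions.

## 2 Link Conversion for Misspecified Phase Retrieval

Let $(X,Y)$ have any joint law with $X\sim N(0,I_p)$. We call $\psi:\mathbb R\to[-1,1]$ a *probe of degree $k$ and strength $\theta$* if

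$$\Pi_k\,\mathbb E[\psi(Y)\mid X]=\theta H_k(Z).$$

Necessarily $|\theta|\le1$. In a single index model, every $\psi$ is a probe of every degree $k$, with strength $\mathbb E[\psi(Y)H_k(Z)]$.

### 2.1 Motivation

The density of (1.2) relative to the product of its marginals is

$$1+\sum_{j\ge1}\gamma^{2j}H_{2j}(y)H_{2j}(x^\top\beta^*).$$

A misspecified model supplies a multiple of $H_2(Z)$, mixed with unknown terms of all other degrees. We need to delete the unknown terms and then build $H_4,H_6,\dots$ out of $H_2$.

Both steps rest on one identity. Let $(X_i,Y_i)$ be independent samples, and let $X'=\sum_{i=0}^jw_iX_i$ with $\sum_iw_i^2=1$. Writing $f_i(x)=\mathbb E[\psi_i(Y)\mid X=x]$, independence gives

$$\mathbb E\Big[\prod_{i=1}^j\psi_i(Y_i)\cdot\exp(u^\top X'-\|u\|^2/2)\Big]=\prod_{i=1}^j\widehat f_i(w_iu). \tag{2.1}$$

Thus a weight $w$ multiplies the part of degree $l$ by $w^l$, and multiplying responses adds degrees. A random weight with a random sign can isolate a single degree.

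**Proposition 2.1.** *For $1\le k\le D$, there is a random pair $(A,S)$ with values in $[-1/2,1/2]\times\{-1,0,1\}$ such that*

$$\mathbb E[SA^l]=\frac{\mathbb 1\{l=k\}}{4D^k},\qquad l=0,1,\dots,D.$$

*Its law is computable in time polynomial in $D$.*

We call this pair a *filter of degree $k$*. Now fix a decomposition $k=k_1+\dots+k_j\le D$ and probes $\psi_i$ of degree $k_i$ and strength $\theta_i$. Draw independent filters $(A_i,S_i)$ of degree $k_i$, take $j+1$ fresh samples, and set

$$w_i=A_i\sqrt{k_i/k}\ \ (1\le i\le j),\qquad w_0=\Big(1-\sum_{i=1}^jw_i^2\Big)^{1/2},$$

$$X'=\sum_{i=0}^jw_iX_i,\qquad V=\prod_{i=1}^jS_i\psi_i(Y_i). \tag{2.2}$$

**Proposition 2.2.** *We have $X'\sim N(0,I_p)$, $|V|\le1$, and*

$$\mathbb E[V\mid X'=x]=\kappa_kH_k(x^\top\beta^*)+E_k(x),\qquad \|E_k\|_2\le2^{-D}.$$

*Here*

$$\kappa_k=\omega\prod_{i=1}^j\frac{\theta_i}{4D^{k_i}},\qquad \omega=\Big(k!\prod_{i=1}^j\frac{(k_i/k)^{k_i}}{k_i!}\Big)^{1/2}\ge e^{-k/2}. \tag{2.3}$$

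*Sketch of the Proof.* Up to degree $D$, the filter leaves one monomial in each factor of (2.1). The higher degrees are exponentially small because $|A_i|\le1/2$. See §B.1 and §B.2 for complete proofs of both propositions. $\square$

For $k=0$ we use the empty decomposition, so that $X'=X_0$, $V=1$, $\kappa_0=1$ and $E_0=0$.

### 2.2 The Converter

A converter is specified by a law $\mu$ on $\mathbb R$ and a set $I\subseteq\{0,\dots,D\}$. For each $k\in I$, it also has a decomposition with probes as above and a function $a_k:\mathbb R\to[-1,1]$. One *trial* proceeds as follows.

1. Draw $Y'\sim\mu$. Independently, draw $K$ with $\mathbb P(K=k)=2^{-k-1}$ for $k\ge0$.
2. If $K\in I$, form $(X',V)$ by (2.2) and put $W=a_K(Y')V$. Otherwise, let $X'$ be a fresh covariate and put $W=0$.
3. Accept $(X',Y')$ with probability $1/2+W/4$.

The converter repeats trials until it has accepted $n$ pairs. If it exhausts its $32n$ input samples first, it returns an arbitrary output. Apart from evaluating $a_k$ and the probes and sampling from $\mu$, it takes $O(np)+n\cdot\operatorname{polylog}(n)$ operations.

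The weights and acceptance decisions are computed without looking at the covariates, so the converter commutes with linear maps of them. Consequently, Theorems 3.1 and 3.2(i) also hold for $X\sim N(0,\Sigma)$ with an unknown nonsingular $\Sigma$, by applying them to $\Sigma^{-1/2}X$.

## 3 Statistical and Computational Guarantees

Our first theorem needs only a moment identity.

**Assumption 3.1.** *We have $X\sim N(0,I_p)$. For a given function $\psi:\mathbb R\to[-1,1]$ and some unknown $\theta>0$,*

$$\mathbb E\big[\psi(Y)(XX^\top-I_p)\big]=\sqrt2\,\theta\,\beta^*\beta^{*\top}. \tag{3.1}$$

This says exactly that $\psi$ is a probe of degree two and strength $\theta$. It covers (1.3) with a sub-exponential response, which is the setting of Yang et al. (2017). Indeed, choose $B$ with $\|(|Y|-B)_+\|_2\le|\rho|/(2\sqrt2)$, and let $\psi(y)$ be $\operatorname{sign}(\rho)\,y/B$ clipped to $[-1,1]$. By the Cauchy–Schwarz inequality, $\theta\ge|\rho|/(3B)$. If the sign of $\rho$ is unknown, one tries both signs. The assumption is weaker than a single index model, since the Hermite components of degree other than two are unrestricted.

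The next lemma describes the output of any converter.

**Lemma 3.1.** *Let a target law have density $\pi$ with respect to $N(0,I_p)\otimes\mu$, and put*

$$\widetilde\pi(x,y)=1+\sum_{k\in I}2^{-k-2}\kappa_k\,a_k(y)H_k(x^\top\beta^*).$$

*The total variation distance between the output of the converter and $n$ independent target samples is at most*

$$\min\Big\{5\sqrt n\,\big(\|\pi-\widetilde\pi\|_2+2^{-D}\big),\ n\big(\|\pi-\widetilde\pi\|_1+2^{-D}\big)\Big\}+2e^{-n/4}.$$

We now state the main result.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every $p$ and every law satisfying Assumption 3.1.*

*(i) A converter depending only on $n$ and $\psi$ maps $32n$ samples to an output within total variation distance $C/n$ of $n$ independent samples from (1.2), with the same $\beta^*$ and with*

$$\gamma^2=\frac{\theta}{700D^3}.$$

*(ii) Let $\widehat\theta\in(0,1]$ satisfy $|\theta/\widehat\theta-1|\le n^{-2}$, and let $0<\tau\le\widehat\theta/(1800D^3)$. A converter depending only on $n,\psi,\widehat\theta,\tau$ achieves the same conclusion for (1.1).*

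*Both converters use $O(np)+n\cdot\operatorname{polylog}(n)$ operations and $O(n)$ evaluations of $\psi$.*

*Proof Sketch of Theorem 3.1.* We use the decompositions $2j=2+\dots+2$. Then $\kappa_{2j}$ is a known multiple of $\theta^j$, while the term of degree $2j$ in (1.2) is a known multiple of $\gamma^{2j}$. The unknown $\theta$ therefore changes only the signal strength. Model (1.1) lacks this homogeneity, which is why (ii) needs $\widehat\theta$. See §A.2. $\square$

Since the conclusion is in total variation, it transfers any high-probability guarantee, whether for estimation, support recovery, testing or coverage. For estimation, the sign and the scalar in (ii) can be selected from the data. For a unit vector $b$, let $d(b)=\{1-(b^\top\beta^*)^2\}^{1/2}$.

**Corollary 3.1.** *Let $\mathcal B$ be any set of unit vectors, let $\theta_0\in(0,1]$, and let $\tau=\theta_0/(1800D^3)$. Suppose that, for every $\beta^*\in\mathcal B$, an algorithm given $n$ samples from (1.1) returns a unit vector $b$ with $d(b)\le r\le1/2$ with probability at least $1-\delta$.*

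*Then there is an estimator that uses $33n$ samples and $O(n^2)$ calls to this algorithm and has the following property. For every law satisfying (3.1) with $|\theta|\ge\theta_0$ and $\beta^*\in\mathcal B$, it returns $\widehat b$ with*

$$d(\widehat b)\le r+C\sqrt{\log n/n}$$

*with probability at least $1-\delta-C/n$. The constants depend only on $\theta_0$.*

Applied to the unmodified algorithm of Cai et al. (2016), this recovers the sample complexity and rate of Yang et al. (2017) up to powers of $\log n$. Their tailored analysis is sharper in the logarithms, whereas the corollary applies to every algorithm and every class $\mathcal B$.

We next compare arbitrary links. For a link $h$, let $\mu_h$ be the law of $Y$, and define

$$m_k^h(y)=\mathbb E[H_k(Z)\mid Y=y],\qquad \mathcal K(h)=\{k\ge1:\ m_k^h\ne0\text{ in }L^2(\mu_h)\}.$$

We call $\mathcal K(h)$ the *spectrum* of $h$. Its *semigroup* $\langle\mathcal K(h)\rangle$ consists of all nonempty finite sums of its elements, with repetition allowed. The *gap degree* of a pair of links is

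$$k_0(h,g)=\min\big(\mathcal K(g)\setminus\langle\mathcal K(h)\rangle\big),\qquad\min\emptyset=\infty.$$

For $\gamma\in[0,1]$, let $g_\gamma$ be the link $Y=g(\gamma Z+\sqrt{1-\gamma^2}\,\xi,\epsilon)$, where $\xi\sim N(0,1)$ is independent of $(X,\epsilon)$. Model (1.2) is $g_\gamma$ for $g(u,v)=|u|$.

We say that *$N$ samples of $h$ simulate $n$ samples of $g_\gamma$* if, in every dimension $p$, some Markov kernel maps the former to within total variation distance $1/4$ of the latter, for every unit vector $\beta^*$. The kernel may know both links and need not be efficient.

**Theorem 3.2.** *Let $h,g$ be any links and let $k_0=k_0(h,g)$. There are constants $c,C>0$, depending only on $h$ and $g$, with the following properties.*

*(i) For every $\gamma\le c(\log n)^{-3/2}$, a converter maps $32n$ samples of $h$ to within total variation distance*

$$C\big(\sqrt n\,\gamma^{k_0}+1/n\big)$$

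*of $n$ samples of $g_\gamma$, where $\gamma^\infty=0$. For every $\alpha\in[0,1]$, the same converter maps $h_\alpha$ to $g_{\alpha\gamma}$ with the same bound.*

*(ii) If $k_0<\infty$ and $N$ samples of $h$ simulate $n$ samples of $g_\gamma$, then*

$$\gamma\le C\,n^{-1/(2k_0)}\sqrt{\log(N+n)}.$$

Thus, with polynomially many input samples, simulation at a polylogarithmic noise level is possible if and only if $\mathcal K(g)\subseteq\langle\mathcal K(h)\rangle$. The generative exponent $\min\mathcal K(h)$ does not decide the matter. A link with $2,3\in\mathcal K(h)$ simulates every link of exponent at least two. A link of exponent three with $4\notin\mathcal K(h)$ can simulate a link of exponent four only at signal strength about $n^{-1/8}$.

*Proof Sketch of Theorem 3.2.* For (i), we decompose each degree below $k_0$ into generators of the semigroup. For (ii), we show that in high dimensions every kernel acts on the hidden indices as a random linear map with orthonormal rows. Such a map cannot create a conditional Hermite moment outside the semigroup, and a test based on that moment exposes the simulation. See §A.4 and §A.5. $\square$

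To state the computational consequence, fix sets $\mathcal B_p$ of unit vectors and a task, meaning a rule that says which outputs are correct for each $\beta^*$. Call $(a,b)\in(0,\infty)^2$ *tractable for $h$* if some polynomial-time algorithm solves the task from $\lceil p^a\rceil$ samples of $h_{p^{-b}}$, with probability $1-o(1)$ uniformly over $\mathcal B_p$. We assume that the links are computable, in the sense that their response laws can be sampled and their functions $m_k$ evaluated in polynomial time.

**Corollary 3.2.** *If $\langle\mathcal K(h)\rangle=\langle\mathcal K(g)\rangle$, then the tractable regions of $h$ and $g$ have the same interior, for every task and every sequence $\mathcal B_p$. In particular, this holds for any two links with $\rho\neq0$ under which the law of $Y$ depends on $Z$ only through $|Z|$.*

Finally, the noise level in Theorem 3.1 cannot be made constant, even if the link is known.

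**Proposition 3.1.** *Let $h(u,v)=\mathbb 1\{|u|>1\}$. If any number of samples of $h$ simulate $n$ samples from (1.2), then $\gamma\le C/\sqrt{\log n}$ for an absolute constant $C$.*

## 4 Concluding Remarks

For Gaussian designs, correctly specified noisy phase retrieval is at least as hard as every problem satisfying the moment identity (3.1), up to a polylogarithmic change in the noise level. Robustness to the link is therefore available to every algorithm that tolerates this much noise.

Three limitations remain. The best signal strength $\gamma$ in Theorem 3.1(i) lies between the orders $(\log n)^{-3/2}$ and $(\log n)^{-1/2}$, and we have not determined it. The lower bounds concern kernels that preserve $\beta^*$ over the whole sphere, so they do not exclude reductions tailored to a particular class of signals. Lastly, the converter relies on the stability of the Gaussian law under linear combinations, and other designs would require a different idea.

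## A Proofs of Main Results

### A.1 Proof of Lemma 3.1

Suppose first that the supply of samples is unlimited, so that the accepted pairs are independent and identically distributed. By Proposition 2.2, the subprobability density of an accepted pair in one trial is $q/2$, where

$$q(x,y)=\widetilde\pi(x,y)+\sum_{k\in I}2^{-k-2}a_k(y)E_k(x).$$

Hence $\|q-\widetilde\pi\|_2\le2^{-D}$. Acceptance probabilities lie in $[1/4,3/4]$, so $1/2\le q\le3/2$. The output density $\bar q=q/\int q$ therefore lies in $[1/3,3]$.

Since $q-\bar q=(\int q-1)\bar q$ and $|\int q-1|\le\|q-\pi\|_1$, we obtain

$$\|\pi-\bar q\|_1\le2\|\pi-q\|_1,\qquad \chi^2(\pi\,\|\,\bar q)\le3\|\pi-\bar q\|_2^2\le48\|\pi-q\|_2^2.$$

By subadditivity, the distance between the $n$-fold products is at most $n\|\pi-q\|_1$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, it is also at most $\sqrt{24n}\,\|\pi-q\|_2$.

It remains to bound the probability of running out of samples. By Chernoff's inequality, $8n$ trials produce fewer than $n$ acceptances with probability at most $e^{-n/4}$. A trial uses at most $K+1$ samples, and $K+1$ is the waiting time for a fair coin to show heads. So $8n$ trials need more than $32n$ samples with probability at most $\mathbb P\{\mathrm{Bin}(32n,1/2)<8n\}\le e^{-4n}$. $\square$

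### A.2 Proof of Theorem 3.1

For a function $m$ and a degree $k\ge1$, define the truncation $[m]_k=m\cdot\mathbb 1\{|m|\le(2\sqrt D)^k\}$. We use the following lemma, proved in §B.3.

**Lemma A.1.** *For any link $g$ and $k\geq1$, we have $\mu_g\{m_k^g\neq[m_k^g]_k\}\le2^{-D}$. For $\gamma\le1/2$, the model $g_\gamma$ has a density $\pi$ with respect to $N(0,I_p)\otimes\mu_g$, and for every integer $\ell\ge1$,*

$$\Big\|\pi-1-\sum_{1\le k<\ell}\gamma^k[m_k^g]_k(y)H_k(x^\top\beta^*)\Big\|_2^2\le3\cdot2^{-D/2}+2\gamma^{2\ell}.$$

Let $J=\lfloor D/2\rfloor$. For $j\le J$, we use the decomposition $2j=2+\dots+2$ with the probe $\psi$ in every position. By (2.3), $\kappa_{2j}=\lambda_j\theta^j$, where $\lambda_j$ depends only on $j$ and $D$ and satisfies $\lambda_j\ge(4eD^2)^{-j}$.

**Step 1: model (1.2).** Let $g(u,v)=|u|$. Then $m_{2j}^g=H_{2j}$, and $m_k^g=0$ for odd $k$. Take $\mu=\mu_g$, $I=\{2,4,\dots,2J\}$, and

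$$a_{2j}=\frac{2^{2j+2}\,[H_{2j}]_{2j}}{\lambda_j\,(700D^3)^j}.$$

These functions do not involve $\theta$, and $|a_{2j}|\le4(64e/700)^j\le1$. With $\gamma^2=\theta/(700D^3)$, we have

$$\widetilde\pi=1+\sum_{j=1}^J\gamma^{2j}[H_{2j}]_{2j}(y)H_{2j}(x^\top\beta^*).$$

Lemma A.1 with $\ell=D+1$ gives $\|\pi-\widetilde\pi\|_2\le C2^{-D/4}\le Cn^{-2}$. Lemma 3.1 now proves (i).

**Step 2: model (1.1).** Take $\mu=N(0,1)$, with density $\varphi$. Writing $z=x^\top\beta^*$, we have $\pi=\varphi(y-\tau z^2)/\varphi(y)$. We use the bounds

$$\int|\varphi^{(m)}|\le\sqrt{m!},\qquad \mathbb EZ^{2m}\le m^m,\qquad m!\ge(m/e)^m.$$

Taylor's formula with integral remainder gives

$$\Big\|\pi-\sum_{m=0}^J\frac{(\tau z^2)^mH_m(y)}{\sqrt{m!}}\Big\|_1\le\frac{\mathbb E(\tau Z^2)^{J+1}}{\sqrt{(J+1)!}}\le\big(\tau\sqrt{e(J+1)}\big)^{J+1}\le2^{-D/2}.$$

By Lemma A.1 for the identity link and the Cauchy–Schwarz inequality, $\|H_m-[H_m]_m\|_1\le2^{-D/2}$. Replacing $H_m(y)$ by $[H_m]_m(y)$ for $m\ge1$ therefore adds an error of at most $2^{-D/2}\sum_{m=1}^J(\tau\sqrt{em})^m\le2^{-D/2}$.

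Expand $z^{2m}=\sum_{j\le m}b_{mj}H_{2j}(z)$, where $|b_{mj}|\le\|Z^{2m}\|_2\le(2m)^m$, and set

$$c_j(y)=\sum_{m=\max(j,1)}^J\frac{\tau^mb_{mj}[H_m]_m(y)}{\sqrt{m!}}.$$

The $m$-th summand has absolute value at most $(4\tau\sqrt{emD})^m\le(5\tau D)^m$. We have shown that

$$\Big\|\pi-1-\sum_{j=0}^Jc_j(y)H_{2j}(z)\Big\|_1\le2\cdot2^{-D/2},\qquad|c_j|\le2(5\tau D)^{\max(j,1)}.$$

Take $I=\{0,2,\dots,2J\}$ and $a_{2j}=2^{2j+2}c_j/(\lambda_j\widehat\theta^{\,j})$. Then $|a_0|\le40\tau D\le1$, and $|a_{2j}|\le8(80e/1800)^j\le1$ for $j\ge1$. Moreover,

$$\widetilde\pi=1+\sum_{j=0}^J(\theta/\widehat\theta)^jc_j(y)H_{2j}(z).$$

Since $|(\theta/\widehat\theta)^j-1|\le j2^jn^{-2}$, we get $\|\pi-\widetilde\pi\|_1\le Cn^{-2}$. Lemma 3.1 proves (ii).

In both steps, each $a_k$ can be evaluated in time polynomial in $D$, which gives the running time. $\square$

### A.3 Proof of Corollary 3.1

We may assume that $n$ is large in terms of $\theta_0$. For each of the probes $\pm\psi$ and each $\widehat\theta=\theta_0(1+n^{-2})^i\le1$ with integer $i\geq0$, apply the converter of Theorem 3.1(ii) to the first $32n$ samples and run the algorithm on its output. This gives $O(n^2)$ candidates. One choice satisfies the hypotheses of that theorem. Hence, with probability at least $1-\delta-C/n$, some candidate $b_0$ has $d(b_0)\le r$.

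On the remaining $n$ samples, compute $L(b)=n^{-1}\sum_i\psi(Y_i)H_2(X_i^\top b)$. Let $\widehat b$ maximize $|L|$ among the candidates. By symmetry, assume $\theta>0$. By (3.1), $\mathbb EL(b)=\theta\{1-d(b)^2\}$. The variable

$$H_2(X^\top b)-H_2(Z)=\frac{X^\top(b-\beta^*)\cdot X^\top(b+\beta^*)}{\sqrt2}$$

has sub-exponential norm at most $C\|b-\beta^*\|\,\|b+\beta^*\|=2Cd(b)$. Put $u=C\sqrt{\log n/n}$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$, all candidates satisfy

$$|L(b)-L(\beta^*)+\theta d(b)^2|\le u\,d(b),\qquad|L(\beta^*)-\theta|\le u.$$

Every candidate then has $L(b)\ge-2u$, while $L(b_0)\ge3\theta/4-2u>2u$. So $L(\widehat b)\ge L(b_0)$, which implies

$$\theta\{d(\widehat b)^2-d(b_0)^2\}\le u\{d(\widehat b)+d(b_0)\}.$$

Therefore $d(\widehat b)\le r+u/\theta_0$. $\square$

### A.4 Proofs of Theorem 3.2(i) and Corollary 3.2

If $\mathcal K(h)$ is nonempty, its semigroup is generated by a finite subset $G\subseteq\mathcal K(h)$. To see this, note that it is generated by $\min\mathcal K(h)$ together with its least element in each residue class modulo $\min\mathcal K(h)$ that it meets. Each of these is a finite sum of elements of $\mathcal K(h)$.

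For $k\in G$, use the probe $\operatorname{sign}(m_k^h)$, whose strength in degree $k$ is $\mathbb E|m_k^h(Y)|>0$. Let $\vartheta$ be the smallest of these strengths, with $\vartheta=1$ if the spectrum is empty.

Put $\ell=\min(D+1,k_0)$, $I=\{k\in\mathcal K(g):k<\ell\}$ and $\mu=\mu_g$. Every $k\in I$ is a sum of at most $k$ elements of $G$, so (2.3) gives $\kappa_k\ge\{\vartheta/(4\sqrt e\,D)\}^k$. Define

$$a_k=2^{k+2}\gamma^k[m_k^g]_k/\kappa_k.$$

If $\gamma\le\vartheta/(106D^{3/2})$, then $|a_k|\le4(16\sqrt e\,\gamma D^{3/2}/\vartheta)^k\le1$.

When the input comes from $h_\alpha$, the strength of each probe of degree $k$ is multiplied by $\alpha^k$, and hence so is $\kappa_k$. It follows that

$$\widetilde\pi=1+\sum_{1\le k<\ell}(\alpha\gamma)^k[m_k^g]_k(y)H_k(x^\top\beta^*).$$

By Lemma A.1, this is within $C(n^{-2}+\gamma^{k_0})$ in $L^2$ of the density of $g_{\alpha\gamma}$. Lemma 3.1 proves Theorem 3.2(i).

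For the corollary, equality of the semigroups gives $k_0(h,g)=k_0(g,h)=\infty$. Let $(a,b)$ be tractable for $g$, and let $a'>a$ and $0<b'<b$. Applying part (i) with $n=\lceil p^a\rceil$, $\alpha=p^{-b'}$ and $\gamma=p^{b'-b}$ shows that $(a',b')$ is tractable for $h$. So every interior point of the region of $g$ is an interior point of the region of $h$, and the converse follows by symmetry.

Finally, an even link with $\rho\ne0$ has a spectrum that contains $2$ and no odd number. Its semigroup is therefore $\{2,4,6,\dots\}$. $\square$

### A.5 Proofs of Theorem 3.2(ii) and Proposition 3.1

Let $(z_i,y_i)_{i\le N}$ be independent copies of $(Z,Y)$ under $h$. Let $w\sim N(0,I_n)$ be independent of them, and put $\zeta=(z,w)\in\mathbb R^{N+n}$. A *linear scheme* is a pair $(R,Y')$, computed from $y$ and independent randomness, with

$$Y'\in\mathbb R^n,\qquad R\in\mathbb R^{n\times(N+n)},\qquad RR^\top=I_n.$$

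Given $\mathcal F=\sigma(y,R,Y')$, the coordinates of $\zeta$ are independent. Each $z_i$ has the law of $Z$ given $Y=y_i$, and each $w_i$ is standard normal. The following lemma, proved in §B.4, reduces arbitrary kernels to linear schemes.

**Lemma A.2.** *Suppose that $N$ samples of $h$ simulate $n$ samples of $g_\gamma$. Let $T(y',z')$ be a measurable function that is locally Lipschitz in $z'\in\mathbb R^n$, uniformly in $y'$. Suppose that $|T|\ge t>0$ with probability at least $1/2$ when $T$ is evaluated at the responses and indices of $n$ samples of $g_\gamma$. Then some linear scheme satisfies*

$$\mathbb E\,T(Y',R\zeta)^2\ge t^2/32.$$

*Proof of Theorem 3.2(ii).* Write $k=k_0$ and $\chi=\operatorname{sign}(m_k^g)$, and let

$$T(y',z')=n^{-1/2}\sum_{o=1}^n\chi(y'_o)H_k(z'_o).$$

Under $g_\gamma$, this statistic has variance at most one and mean $M=\sqrt n\,\gamma^k\,\mathbb E|m_k^g(Y)|$. If $M>2$, Chebyshev's inequality shows that Lemma A.2 applies with $t=M-2$. It therefore suffices to prove that every linear scheme satisfies

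$$\mathbb E\,T(Y',R\zeta)^2\le C\Lambda^k,\qquad \Lambda=\log(N+n). \tag{A.1}$$

**Step 1: the mean.** Put $Z'=R\zeta$. The rows of $R$ are unit vectors. By the Hermite addition formula, $H_k(Z'_o)$ is a linear combination, with $\mathcal F$-measurable coefficients, of products $\prod_iH_{l_i}(\zeta_i)$ with $\sum_il_i=k$. The conditional mean of such a product vanishes unless every nonzero $l_i$ belongs to $\mathcal K(h)$. This cannot happen, since $k\notin\langle\mathcal K(h)\rangle$. Hence $\mathbb E[T\mid\mathcal F]=0$.

**Step 2: moments.** Since $k<\infty$, we have $1\notin\mathcal K(h)$, and so $\mathbb E[\zeta_i\mid\mathcal F]=0$. Unconditionally, each $\zeta_i$ is standard normal. Applying the Marcinkiewicz–Zygmund inequality conditionally on $\mathcal F$ gives, for $q\geq2$,

$$\mathbb E|Z'_o|^q\le C_q\,\mathbb E\Big(\sum_iR_{oi}^2\zeta_i^2\Big)^{q/2}\le C_q\,\mathbb E\max_i|\zeta_i|^q\le C_q'\Lambda^{q/2}.$$

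Let $\widetilde\zeta$ be a conditionally independent copy of $\zeta$ given $\mathcal F$, and put $\Delta=\max_i|\widetilde\zeta_i-\zeta_i|$. The same maximal inequality gives $\mathbb E\Delta^q\le C_q''\Lambda^{q/2}$.

**Step 3: the variance.** Regard $T$ as a polynomial of degree at most $k$ in $\zeta$. Replacing $\zeta_i$ by $\widetilde\zeta_i$ changes it by $\sum_{l=1}^k(\partial_i^lT)(\widetilde\zeta_i-\zeta_i)^l/l!$, where

$$\partial_i^lT=n^{-1/2}\sum_oR_{oi}^l\,\chi(Y'_o)H_k^{(l)}(Z'_o).$$

The matrix with entries $R_{oi}^l$ has operator norm at most one. For $l=1$ this follows from $RR^\top=I_n$. For $l\ge2$, all its absolute row and column sums are at most one. Hence

$$\sum_i(\partial_i^lT)^2\le n^{-1}\sum_oH_k^{(l)}(Z'_o)^2.$$

The conditional Efron–Stein inequality, the Cauchy–Schwarz inequality and Steps 1 and 2 now give

$$\mathbb ET^2\le C\sum_{l=1}^k\frac1n\sum_o\mathbb E\big[\Delta^{2l}H_k^{(l)}(Z'_o)^2\big]\le C\sum_{l=1}^k\Lambda^l\Lambda^{k-l}.$$

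This proves (A.1). Thus $M\le2+C\Lambda^{k/2}$, which is the claim. $\square$

*Proof of Proposition 3.1.* We may assume that $n$ is large. Let $T(y',z')=z'_{o^*}$, where $o^*$ is the first index maximizing $y'_o$.

In a linear scheme, $o^*$ is $\mathcal F$-measurable and the $\zeta_i$ are conditionally centered. Their conditional variances are at most $v=\mathbb E[Z^2\mid |Z|>1]$. Hence $\mathbb ET^2\le v$.

Under (1.2), given the responses, $T$ has the law of $\pm\gamma\max_oY'_o+\sqrt{1-\gamma^2}\,\xi$, with a fair sign and $\xi\sim N(0,1)$. Also, $\max_oY'_o\ge\sqrt{\log n}$ with probability tending to one. So $|T|\ge\gamma\sqrt{\log n}-2$ with probability at least $1/2$. Lemma A.2 gives $\gamma\sqrt{\log n}\le2+\sqrt{32v}$. $\square$

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 2.1

We use the inequalities of A. Markov and V. Markov (see Rivlin, 1990). If a polynomial of degree at most $D$ is bounded by one on $[-1,1]$, then its derivative is bounded by $D^2$ there, and its coefficient of $x^k$ is at most $D^k/k!$ in absolute value.

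Let $\Gamma=\{i/(2D^2):i\in\mathbb Z,\ |i|\le D^2\}$. Let $P$ have degree at most $D$, and put $M=\max_{|x|\le1/2}|P(x)|$. On this interval $|P'|\le2D^2M$, and every point is within $1/(4D^2)$ of $\Gamma$. Hence $M\le2\max_\Gamma|P|$. The coefficient of $x^k$ in $P$ is therefore at most

$$(2D)^kM/k!\le4D^k\max_\Gamma|P|$$

in absolute value. By the Hahn–Banach theorem, there is $\nu\in\mathbb R^\Gamma$ with $\|\nu\|_1\le4D^k$ and $\sum_{a\in\Gamma}\nu_aa^l=\mathbb 1\{l=k\}$ for $0\le l\le D$. Such a $\nu$ is found by a rational linear program of size polynomial in $D$.

Let $(A,S)=(a,\operatorname{sign}\nu_a)$ with probability $|\nu_a|/(4D^k)$, and let $(A,S)=(0,0)$ with the remaining probability. $\square$

### B.2 Proof of Proposition 2.2

The weights are independent of the samples and have unit norm, so $X'\sim N(0,I_p)$. Let $v(x)=\mathbb E[V\mid X'=x]$. Condition on the filters and apply (2.1). Since the filters are independent,

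$$\widehat v(u)=\prod_{i=1}^j\mathbb E\Big[S_i\,\widehat f_i\big(A_i\sqrt{k_i/k}\;u\big)\Big]. \tag{B.1}$$

By Proposition 2.1 and the definition of a probe, the $i$-th factor equals

$$\frac{\theta_i}{4D^{k_i}}\Big(\frac{k_i}{k}\Big)^{k_i/2}\frac{(u^\top\beta^*)^{k_i}}{\sqrt{k_i!}}$$

plus terms of degree greater than $D$. Thus $\widehat v(u)$ equals $\kappa_k(u^\top\beta^*)^k/\sqrt{k!}$ plus terms of degree greater than $D$. As $k\le D$, this means $v=\kappa_kH_k(x^\top\beta^*)+E_k$ with $E_k=\sum_{l>D}\Pi_lv$.

To bound $E_k$, repeat the construction with $2A_i$ in place of $A_i$. This is legitimate because $\sum_i4A_i^2k_i/k\le1$. It produces a function $v_2$ with $|v_2|\le1$, and (B.1) shows that $\widehat v_2(u)=\widehat v(2u)$. Hence $\Pi_lv=2^{-l}\Pi_lv_2$, and $\|E_k\|_2\le2^{-D}\|v_2\|_2\le2^{-D}$.

Finally, $k_i^{k_i}\ge k_i!$ gives $\omega^2\ge k!/k^k\ge e^{-k}$. $\square$

### B.3 Proof of Lemma A.1

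Write $m_k=m_k^g$. By Jensen's inequality and hypercontractivity, $\|m_k\|_q\le(q-1)^{k/2}$ for $q\geq2$. Markov's inequality with $q=D$ gives $\mu_g\{|m_k|>(2\sqrt D)^k\}\le2^{-kD}$. The Cauchy–Schwarz inequality and the case $q=4$ then give

$$\|m_k-[m_k]_k\|_2^2\le3^k2^{-D/2}.$$

Under $g_\gamma$, Mehler's formula shows that $\mathbb E[\chi(Y)H_k(Z)]=\gamma^k\int\chi\,m_k\,d\mu_g$ for every bounded $\chi$. These numbers determine $\mathbb E[\chi(Y)\mid X]$. Hence the density is

$$\pi=1+\sum_{k\ge1}\gamma^km_k(y)H_k(x^\top\beta^*),$$

with convergence in $L^2$. By orthogonality, the squared error in the lemma is at most

$$2^{-D/2}\sum_{k\ge1}(3\gamma^2)^k+\sum_{k\ge\ell}\gamma^{2k}\le3\cdot2^{-D/2}+2\gamma^{2\ell}.\qquad\square$$

### B.4 Proof of Lemma A.2

Fix $N$ and $n$, let $p\to\infty$, and draw $\beta^*$ uniformly from the unit sphere. Let $(\mathbf X,y)$ be the input of the kernel and $(\mathbf X',Y')$ its output, with covariates as rows. Put $z=\mathbf X\beta^*$ and $G=\mathbf X\mathbf X^\top/p$. Then $G\to I_N$ in probability.

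The matrix $U=(pG)^{-1/2}\mathbf X$ has orthonormal rows. As a measurable function of $(\mathbf X,\mathbf X')$, choose $U'$ with $n$ further orthonormal rows, orthogonal to those of $U$, such that

$$\mathbf X'=\sqrt p\,B\begin{pmatrix}U\\U'\end{pmatrix}$$

for some $B\in\mathbb R^{n\times(N+n)}$. With $w=\sqrt p\,U'\beta^*$, we have

$$BB^\top=\mathbf X'\mathbf X'^\top/p,\qquad Z':=\mathbf X'\beta^*=B\begin{pmatrix}G^{-1/2}z\\w\end{pmatrix}. \tag{B.2}$$

Let $\mathbb P$ be the law of $(\mathbf X,z,y,\mathbf X',Y',w)$. Define a second law $\mathbb Q$ as follows. The variables $\mathbf X$, $z$ and $w$ are independent and standard Gaussian, $y$ is generated from $z$ by the link $h$, and $(\mathbf X',Y')$ is generated from $(\mathbf X,y)$ by the kernel.

We claim that the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero. By Scheffé's lemma, any fixed number of coordinates of a uniform point on the sphere of radius $\sqrt p$ converge in total variation to independent standard normals. We generate the variables in the order listed.

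- Under $\mathbb P$, given $\mathbf X$, we have $z=G^{1/2}\sqrt p\,U\beta^*$. Its conditional law converges in total variation to $N(0,I_N)$, in probability.
- The conditional laws of $y$ and of $(\mathbf X',Y')$ are the same under $\mathbb P$ and $\mathbb Q$.
- Given all preceding variables, the projection of $\beta^*$ onto $\ker\mathbf X$ is uniform on a sphere whose radius $(1-\|U\beta^*\|^2)^{1/2}$ tends to one in probability. So the conditional law of $w$ converges in total variation to $N(0,I_n)$, in probability.

This proves the claim.

Let $\mathcal E$ be the event $\|BB^\top-I_n\|\le p^{-1/4}$. It has probability tending to one under the target law. The simulation hypothesis and the claim therefore give

$$\mathbb Q\big(\mathcal E\cap\{|T(Y',Z')|\ge t\}\big)\ge1/2-1/4-o(1),$$

where $Z'$ is defined under $\mathbb Q$ by the last expression in (B.2).

Set $R=(BB^\top)^{-1/2}B$ on $\mathcal E$, and let $R$ be a fixed matrix with orthonormal rows otherwise. Under $\mathbb Q$, the matrix $\mathbf X$ is independent of $(z,y,w)$, so $(R,Y')$ is a linear scheme. On $\mathcal E$ we have $\|B-R\|\le p^{-1/4}$. Together with $G\to I_N$, this shows that $\mathbb 1_{\mathcal E}\|Z'-R\zeta\|\to0$ in probability.

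Since $\|R\zeta\|\le\|\zeta\|$ is bounded in probability, the local Lipschitz property gives $\mathbb Q\{|T(Y',R\zeta)|\ge t/2\}\ge1/8$ for large $p$. The lemma follows. $\square$
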